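\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\calI}{\mathcal I}
\newcommand{\calU}{\mathcal U}
\newcommand{\oV}{\overline V}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\de}{de}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{Factorization of minors and binomial constraints\\ for structural equation models}
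\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent{\bf Abstract.}
Trek separation determines which minors of the covariance matrix of a linear structural equation model vanish. We determine how the other minors factor and which multiplicative relations hold among them. The model may come from any mixed graph, with or without directed cycles, provided that each vertex and edge has its own free parameter. We show that the irreducible factors of a minor are the determinants of Dulmage--Mendelsohn blocks in a symmetric matrix built from the graph, and we give a graphical criterion for two blocks to have the same determinant up to sign. The result is a necessary and sufficient condition, checkable in deterministic polynomial time, for two given products of minors to agree on the model. Constraints of this form include the Verma constraint and all equalities between regression coefficients and instrumental variable ratios. We also prove that the quadrics in the Gaussian vanishing ideal are spanned by vanishing $2\times2$ minors and multiples of vanishing covariances, and we decide in polynomial time whether the vanishing ideal of a simple mixed graph is toric.
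}

\section{Introduction}

A linear structural equation model writes each coordinate of a random vector as a linear function of some other coordinates plus an error. Its shape is recorded by a mixed graph $G=(V,D,B)$ on $V=\{1,\dots,n\}$. A directed edge $i\to j$ in $D$ carries a coefficient $\lambda_{ij}$, a bidirected edge $i\leftrightarrow j$ in $B$ carries an error covariance $\omega_{ij}$, and a vertex $i$ carries an error variance $\omega_{ii}$. Collect these parameters in matrices $\Lambda$ and $\Omega$ whose other entries are zero. The covariance matrix of the random vector is then
\begin{equation}\label{eq:sigma}
\Sigma=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1}.
\end{equation}
We require $I-\Lambda$ to be invertible and $\Omega$ to be positive definite. Otherwise the parameters are free: none is fixed or tied to another. Edges join distinct vertices, but directed cycles are allowed, and a pair of vertices may be joined by edges of several kinds. Hidden variables are covered by considering only the entries of $\Sigma$ indexed by observed vertices.

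The polynomials in the entries $\sigma_{ij}$ that vanish on all matrices \eqref{eq:sigma} form the \emph{Gaussian vanishing ideal} $\calI(G)$. A central problem is to read its elements from the graph \cite{Drton18}. For a constraint that is a single minor $|\Sigma_{\alpha,\beta}|$, the problem is solved by \emph{trek separation} \cite{STD,DST}, which extends $d$-separation and the tetrad representation theorem \cite{SGS}. Many constraints are not minors. The standard example is the Verma graph, with edges $1\to2\to3\to4$, $1\to3$ and $2\leftrightarrow4$, whose model satisfies
\begin{equation}\label{eq:verma}
\sigma_{13}\,|\Sigma_{123,124}|=\sigma_{14}\,|\Sigma_{123,123}|.
\end{equation}
This equation says that a regression coefficient equals an instrumental variable ratio. Such quantities are quotients of minors, as are conditional variances and covariances. Any equality between products of them therefore takes the form
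\begin{equation}\label{eq:binomial}
\prod_i|\Sigma_{\alpha_i,\beta_i}|=c\prod_j|\Sigma_{\alpha'_j,\beta'_j}|
\end{equation}
for a constant $c$. We call \eqref{eq:binomial} a \emph{binomial constraint}.

Several methods reach beyond single minors. Drton, Robeva and Weihs \cite{DRW} write \eqref{eq:verma} as a nested determinant and give sufficient conditions, based on restricted trek separation, for nested determinants to vanish. Van Ommen and Drton \cite{vOD} construct determinantal constraints for half-trek identifiable graphs. A given constraint can be tested by evaluating it at random parameters, as in \cite{vO}. Minors viewed as polynomials in the parameters are also used to study violations of faithfulness in acyclic graphs \cite{DHHM}. For graphs with cycles, Adhikari, Gross, H\"ark\"onen and Tsigaridas \cite{AGHT} expand the entries of $\Sigma$ over $1$-connections and search for constraints by comparing the resulting monomials. To our knowledge, no necessary and sufficient graphical condition for \eqref{eq:binomial} was known, even for acyclic graphs with two minors on each side.

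Our main theorem (Theorem~\ref{thm:main}) gives such a condition for every mixed graph. The minors may have any size and the products any number of factors, and the condition can be checked in deterministic polynomial time. We start from the point of view of \cite{AGHT}, but we factor the sums over connections instead of expanding them. There are two steps.
\begin{enumerate}
\item[(i)] We find the irreducible factorization of every nonzero minor of $\Sigma$. We call this the \emph{block rule} (Theorem~\ref{thm:block}).
\item[(ii)] We characterize when two irreducible factors, possibly from different minors, are proportional (Theorem~\ref{thm:equal}).
\end{enumerate}
Step (i) is an analogue of Frobenius' theorem that a fully indecomposable matrix whose nonzero entries are distinct indeterminates has irreducible determinant \cite[Chapter 9]{BR}. Our matrices have repeated entries, and for general symmetric patterns the analogue is false. In step (ii), different submatrices can have the same determinant because a part of one may be transposed. A similar phenomenon is known for matrices with equal principal minors \cite{Loewy,CGGR}, though our proof does not use those results.

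As applications, we determine all quadrics in $\calI(G)$ (Theorem~\ref{thm:quadrics}) and decide whether $\calI(G)$ is toric when $G$ is simple (Corollary~\ref{cor:toric}). The second question was studied for directed acyclic graphs by Misra and Sullivant \cite{MS}. We also show that the $19$-term sextic computed in \cite{AGHT} for a cyclic graph divides a binomial constraint that can be checked by hand (Example~\ref{ex:sextic}). Our algorithm finds all multiplicative relations within a given list of minors. We do not claim that binomial constraints determine $\calI(G)$ in general.

Section~\ref{sec:prelim} introduces connections and blocks. Section~\ref{sec:block} proves the block rule, and Section~\ref{sec:equal} compares blocks. Section~\ref{sec:ideal} contains the main theorem, the algorithm and the applications.

\section{Preliminaries}\label{sec:prelim}

Let $\Gamma$ be a finite undirected graph, possibly with loops, but without parallel edges. Its \emph{generic matrix} is the symmetric matrix $M=(m_{uv})$ with one indeterminate for each edge and zeros elsewhere. A \emph{pair} $(R,C)$ consists of two vertex sets of the same size. We write
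\[
F_{R,C}=\det M_{R,C}.
\]
The sign of this polynomial depends on how $R$ and $C$ are ordered.

\begin{definition}[Connections]
The vertices in $R\cap C$ are \emph{inner}. Those in $R\setminus C$ are \emph{sources}, those in $C\setminus R$ are \emph{sinks}, and both kinds are \emph{terminals}. An \emph{arc} of $(R,C)$ is an element $(r,c)\in R\times C$ such that $rc$ is an edge of $\Gamma$. A \emph{connection} is a set of arcs that forms a bijection from $R$ to $C$.
\end{definition}

Thus a connection covers $R\cup C$ by disjoint directed paths from the sources to the sinks, together with directed cycles. Cycles of length one and two are allowed. With one source and one sink, this is the notion of $1$-connection used in \cite{AGHT}.

The polynomial $F_{R,C}$ is the signed sum of the monomials of the connections. Define the \emph{degree at $v$} of a monomial by counting the ends of its edges at $v$, a loop counting twice. Every monomial of $F_{R,C}$ has degree two at inner vertices, one at terminals, and zero elsewhere. The next lemma is a standard observation; see \cite{DST} for the corresponding statement about treks.

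\begin{lemma}\label{lem:cancel}
The monomial of a connection with $k$ cycles of length at least three has coefficient $\pm2^k$ in $F_{R,C}$. In particular, $F_{R,C}\ne0$ if and only if $(R,C)$ has a connection.
\end{lemma}

\begin{proof}
The monomial determines the undirected paths and cycles, and each path must start at its source. The only freedom is to reverse cycles of length at least three. Reversing a cycle does not change the sign of the term.
\end{proof}

For $S\subseteq R$, let $N(S)\subseteq C$ be the set of heads of the arcs with tail in $S$.

\begin{definition}
A pair $(R,C)$ with $R\neq\emptyset$ is \emph{prime} if it has a connection and $|N(S)|\ge|S|+1$ for every nonempty proper subset $S$ of $R$.
\end{definition}

In matrix language, $M_{R,C}$ is fully indecomposable. We recall the facts we need about this notion.

\begin{theorem}[{\cite{DM}, \cite[Section 4.2]{BR}}]\label{thm:DM}
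\leavevmode
\begin{enumerate}
\item[(a)] If $(R,C)$ is prime, then so is $(C,R)$, and $(R\setminus r,C\setminus c)$ has a connection for all $r\in R$ and $c\in C$. In particular, every arc lies in a connection.
\item[(b)] If $(R,C)$ has a connection, there are partitions $R=R_1\cup\dots\cup R_k$ and $C=C_1\cup\dots\cup C_k$ such that each $(R_i,C_i)$ is prime and no arc goes from $R_i$ to $C_j$ with $i>j$. The pairs $(R_i,C_i)$ are unique up to order. The connections of $(R,C)$ are the unions of one connection from each of them.
\end{enumerate}
\end{theorem}

We call the pairs $(R_i,C_i)$ the \emph{blocks} of $(R,C)$. They are found in polynomial time from one perfect matching and one computation of strong components. By (b),
\begin{equation}\label{eq:product}
F_{R,C}=\pm\prod_{i=1}^kF_{R_i,C_i}.
\end{equation}
An inner vertex may have its row in one block and its column in another. It is then a terminal of both blocks.

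\section{The block rule and factorization of minors}\label{sec:block}

Given a mixed graph $G$, let $\Gamma_G$ be the undirected graph on $\oV=\{\hat1,\dots,\hat n\}\cup V$ with the following edges:
\begin{itemize}
\item a loop at $\hat\imath$ and an edge $i\hat\imath$ for each $i\in V$;
\item an edge $i\hat\jmath$ for each $i\to j$ in $D$;
\item an edge $\hat\imath\hat\jmath$ for each $i\leftrightarrow j$ in $B$.
\end{itemize}
The vertex $i$ stands for the $i$th variable and $\hat\imath$ for the $i$th equation. The substitution $m_{i\hat\imath}=1$, $m_{i\hat\jmath}=-\lambda_{ij}$, $m_{\hat\imath\hat\jmath}=\omega_{ij}$ turns the generic matrix of $\Gamma_G$ into
\[
M_G=\begin{pmatrix}\Omega&(I-\Lambda)^T\\ I-\Lambda&0\end{pmatrix}.
\]
Let $f_{R,C}$ be the image of $F_{R,C}$ under this substitution.

\begin{proposition}\label{prop:jacobi}
For $\alpha,\beta\subseteq V$ of the same size,
\[
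|\Sigma_{\alpha,\beta}|=\pm\frac{f_{\oV\setminus\beta,\,\oV\setminus\alpha}}{f_{\oV,\oV}},
\qquad\text{and}\qquad f_{\oV,\oV}=\pm\det(I-\Lambda)^2 .
\]
\end{proposition}

\begin{proof}
Multiplication shows that
\[
M_G^{-1}=\begin{pmatrix}0&(I-\Lambda)^{-1}\\ (I-\Lambda)^{-T}&-\Sigma\end{pmatrix}.
\]
The first formula is Jacobi's identity for the minors of an inverse. The second follows from the zero corner of $M_G$.
\end{proof}

The only property of $\Gamma_G$ needed to factor its minors is the following one.

\begin{definition}
A graph is \emph{loop-covered} if every edge has an end that carries a loop.
\end{definition}

\begin{theorem}\label{thm:irreducible}
If $\Gamma$ is loop-covered and $(R,C)$ is prime, then $F_{R,C}$ is irreducible over $\CC$.
\end{theorem}

\begin{proof}
We use the usual incidence variety of matrices and kernel vectors. Let $e$ be the number of edges of $\Gamma$. For nonempty $S\subseteq R$, let $Z_S$ be the set of $(m,[x])$ such that $m\in\CC^e$, the projective point $[x]$ has support exactly $S$, and
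\begin{equation}\label{eq:kernel}
\sum_{r\in S}x_rm_{rc}=0\qquad\text{for all }c\in N(S).
\end{equation}

For fixed $x$, these linear equations in $m$ are independent. To see this, let $(y_c)$ be the coefficients of a dependence, and extend $x$ and $y$ by zero to all vertices. Then $x_uy_u=0$ for every loop $uu$, and $x_uy_v+x_vy_u=0$ for every other edge $uv$. The two summands in the last equation have product $(x_uy_u)(x_vy_v)$, which is zero because $u$ or $v$ has a loop. Hence both summands vanish. So $x_ry_c=0$ for every arc $(r,c)$, which gives $y=0$.

It follows that $Z_S$ is a vector bundle over a torus. It is irreducible of dimension $e-|N(S)|+|S|-1$, which is at most $e-2$ when $S\ne R$. The hypersurface $\{F_{R,C}=0\}$ is the union of the projections of the $Z_S$, and all its components have dimension $e-1$. It is therefore the closure of the projection of $Z_R$. So $F_{R,C}$ is a constant times a power of an irreducible polynomial.

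It remains to find a variable in which $F_{R,C}$ has degree one. If $R\ne C$, take the variable of an arc leaving a source. If $R=C$, take the variable of a loop in $R$, which exists since $\Gamma$ is loop-covered. This variable occupies one position of $M_{R,C}$, and it occurs in $F_{R,C}$ by Theorem~\ref{thm:DM}(a) and Lemma~\ref{lem:cancel}.
\end{proof}

Some hypothesis on the loops is necessary. The full pair of a triangle without loops is prime, but its determinant is $2m_{12}m_{13}m_{23}$.

Call the pairs $(\{i\},\{\hat\imath\})$ and $(\{\hat\imath\},\{i\})$ of $\Gamma_G$ \emph{trivial}. They have $f_{R,C}=1$.

\begin{theorem}[Block rule]\label{thm:block}
Let $G$ be a mixed graph and let $\alpha,\beta\subseteq V$ have the same size. The minor $|\Sigma_{\alpha,\beta}|$ is nonzero as a function of the parameters if and only if $(\oV\setminus\beta,\oV\setminus\alpha)$ has a connection in $\Gamma_G$. In that case
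\[
\det(I-\Lambda)^2\,|\Sigma_{\alpha,\beta}|=\pm\prod_{(R,C)}f_{R,C},
\]
where the product is over the nontrivial blocks of $(\oV\setminus\beta,\oV\setminus\alpha)$. For every nontrivial prime pair, $f_{R,C}$ is irreducible over $\CC$. Two such polynomials $f_{R,C}$ and $f_{R',C'}$ are proportional if and only if $F_{R,C}$ and $F_{R',C'}$ are.
\end{theorem}

\begin{proof}
Each $F_{R,C}$ is homogeneous in the variables of the edges at any $i\in V$. These $n$ groups of variables are disjoint, and the $i$th group contains $m_{i\hat\imath}$. So setting all $m_{i\hat\imath}=1$ is dehomogenization in each group. It sends nonzero multihomogeneous polynomials to nonzero polynomials. On irreducible multihomogeneous polynomials other than multiples of the $m_{i\hat\imath}$, it preserves irreducibility and is inverted by homogenization. The statement now follows from Lemma~\ref{lem:cancel}, equation \eqref{eq:product}, Proposition~\ref{prop:jacobi} and Theorem~\ref{thm:irreducible}.
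\end{proof}

The criterion for vanishing is a matching form of trek separation \cite{STD,DST}. The new content is irreducibility.

\begin{example}\label{ex:cyclic}
Let $G$ have the edges $1\to2$, $1\to3$ and the cycle $2\to3\to4\to2$, as in \cite[Section 5]{AGHT}. Put $\delta=1-\lambda_{23}\lambda_{34}\lambda_{42}$ and $p=\lambda_{13}+\lambda_{12}\lambda_{23}$. For $\alpha=\{1,3\}$ and $\beta=\{3,4\}$, the blocks are
\[
(\{\hat1\},\{\hat1\}),\quad(\{\hat4\},\{\hat4\}),\quad(\{\hat3\},\{2\}),\quad(\{\hat2\},\{4\}),\quad(\{1,2\},\{\hat2,\hat3\}).
\]
They give the five irreducible factors in $\delta^2|\Sigma_{13,34}|=\omega_{11}\,\omega_{44}\,\lambda_{23}\,\lambda_{42}\,p$.
\end{example}

\section{Blocks with the same determinant}\label{sec:equal}

To compare products of minors, we must recognize when two prime pairs have proportional determinants. Transposed pairs always do, but there are other cases.

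\begin{example}\label{ex:twist}
Let $G$ have the edges $5\to i$ for $i\le4$, together with $1\leftrightarrow2$ and $3\leftrightarrow4$. The prime pairs
\[
(\{\hat1,\hat3,5,\hat5\},\{\hat2,\hat4,5,\hat5\})\qquad\text{and}\qquad(\{\hat1,\hat4,5,\hat5\},\{\hat2,\hat3,5,\hat5\})
\]
both give $\pm\bigl(\omega_{12}\omega_{34}+\omega_{55}(\omega_{12}\lambda_{53}\lambda_{54}+\omega_{34}\lambda_{51}\lambda_{52})\bigr)$.
\end{example}

Throughout this section $\Gamma$ is loop-covered, and $(R,C)$ and $(R',C')$ are prime pairs with determinants $F$ and $F'$. If $F$ and $F'$ are proportional, then their degrees at the vertices show that the pairs have the same inner vertices and the same terminals. We assume this from now on, and we delete from $\Gamma$ all vertices outside $R\cup C$. A terminal is \emph{kept} if it is a source of both pairs or a sink of both pairs. Otherwise it is \emph{switched}.

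\begin{definition}
Two distinct non-loop edges form a \emph{turn} of a pair if they meet at an inner vertex and some connection of the pair uses both. Two terminals are \emph{linked} in the pair if there is a sequence of edges $e_1,\dots,e_k$, each carrying an arc, such that $e_1$ meets the first terminal, $e_k$ meets the second, and any two consecutive edges form a turn.
\end{definition}

\begin{definition}
A \emph{bottleneck} is a nonempty set $U$ of loopless inner vertices whose set of neighbors $W$ consists of exactly $|U|+1$ vertices, all of them inner. To \emph{contract} it, replace $U\cup W$ by one inner vertex with a loop, adjacent to every remaining vertex that had a neighbor in $W$.
\end{definition}

Bottlenecks are the same for both pairs. Contraction leaves the terminals unchanged and keeps the graph loop-covered.

\begin{theorem}\label{thm:equal}
Let $(R,C)$ and $(R',C')$ be prime pairs in a loop-covered graph, with the same inner vertices and the same terminals. Contract bottlenecks, in any order, until none is left. Then $F$ and $F'$ are proportional if and only if, in each of the two contracted pairs, no kept terminal is linked to a switched terminal. In that case $F=\pm F'$. The condition can be checked in deterministic polynomial time.
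\end{theorem}

The different turns in a linking sequence may come from different connections. This makes the condition easy to check, and it is also the reason that necessity requires work.

\subsection{Mixed paths and contraction}

A path of a connection is \emph{mixed} if it joins a kept terminal to a switched terminal.

\begin{lemma}\label{lem:mixed}
The polynomials $F$ and $F'$ are proportional if and only if no connection of either pair has a mixed path. In that case the rows and columns can be ordered so that $F=F'$ and each inner vertex indexes a diagonal position in both matrices.
\end{lemma}

\begin{proof}
The ends of a mixed path of one pair are both sources or both sinks of the other pair. By Lemma~\ref{lem:cancel}, a connection with a mixed path gives a monomial that occurs in just one of $F$ and $F'$.

Suppose there are no mixed paths. Since a connection exists, there are as many kept sources as kept sinks, and the same holds for switched terminals. Identify each kept source with a kept sink, and each switched source with a switched sink, bijectively. The rows and columns of both matrices are now indexed by one set, so connections become permutations of this set. No cycle of such a permutation contains both a kept and a switched terminal. Reversing the cycles that contain switched terminals is a bijection between the connections of the two pairs. It preserves monomials and signs, so $F=F'$.
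\end{proof}

\begin{lemma}\label{lem:contract}
Contracting a bottleneck gives two prime pairs. Their determinants are proportional if and only if $F$ and $F'$ are.
\end{lemma}

\begin{proof}
Let $\kappa=(\kappa_w)_{w\in W}$ be the vector of signed maximal minors of $M_{U,W}$, so that $M_{U,W}\kappa=0$. By primality, every nonempty $S\subseteq U$ has at least $|S|+1$ neighbors. Hall's theorem then shows that every $\kappa_w$ is nonzero.

Fix $w_0\in W$. In $M_{R,C}$, replace row $w_0$ by the combination of the rows in $W$ with coefficients $\kappa$, and do the same for the columns. This multiplies the determinant by $\kappa_{w_0}^2$. The rows in $U$ are now supported on the columns $W\setminus w_0$, where they have determinant $\pm\kappa_{w_0}$. The same is true with rows and columns exchanged. Expanding along these rows and columns gives
\[
F=\pm\bar F(\bar m).
\]
Here $\bar F$ is the determinant of the contracted pair, and the entries at its new vertex $*$ are
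\[
\bar m_{**}=\kappa^TM_{W,W}\,\kappa,\qquad \bar m_{*a}=\sum_{w\in W}\kappa_wm_{wa}.
\]
The other entries are unchanged. Over the field generated by the entries of $M_{U,W}$, the entries $\bar m$ on the edges of the contracted graph are nonzero linear forms in disjoint sets of variables. So they are algebraically independent.

The same substitution gives $F'=\pm\bar F'(\bar m)$, which proves the second assertion. A nontrivial factorization of $\bar F$ would give one of $F$, contrary to Theorem~\ref{thm:irreducible}. Thus $\bar F$ is irreducible, and its pair has only one block. The same holds for $\bar F'$.
\end{proof}

\subsection{Adding loops}

Assume in this subsection that $F=F'$, with the orders of Lemma~\ref{lem:mixed}. For an inner vertex $u$, let $F_u$ and $F'_u$ be the determinants obtained by deleting row $u$ and column $u$. They are nonzero by Theorem~\ref{thm:DM}(a). If $u$ has a loop, then
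\[
F_u=\partial F/\partial m_{uu}=F'_u.
\]
If $v$ is a loopless inner vertex, adding a loop at $v$ changes $F$ to $F+m_{vv}F_v$. So the equality $F=F'$ survives exactly when $F_v=F'_v$. We first examine a vertex at which this fails. Note that all neighbors of a loopless vertex have loops.

\begin{lemma}\label{lem:square}
Let $v$ be a loopless inner vertex with $F_v\ne F'_v$. Write $z_t=m_{vt}$ for the neighbors $t$ of $v$, and let $\Bbbk$ be the field generated over $\CC$ by the other variables.
\begin{enumerate}
\item[(a)] For every inner neighbor $u$ of $v$, the polynomial $F_u$ is a quadratic form of rank one in $z$ over $\Bbbk$.
\item[(b)] If $u$ and $w$ are inner neighbors of $v$ and $z_w$ occurs in $F_u$, then every $z_t$ occurs in $F_u$ or in $F_w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend the inverse of $M_{R\setminus v,\,C\setminus v}$ by zeros to a square matrix indexed by all vertices other than $v$. Let $H$ be its principal submatrix on the neighbors of $v$. Write $-F_vH=Y+K$ with $Y$ symmetric and $K$ skew-symmetric. The Schur complement formula gives
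\[
F=-F_v\,z^THz=z^TYz.
\]
Since $F=F'$, the second pair yields the same $Y$, and some skew-symmetric $K'$. Every $z_t$ occurs in $F$, so $(Yz)_t\ne0$ for every $t$. For each neighbor $u$ of $v$, put
\[
q_u=Y_{uu}\,z^TYz-(Yz)_u^2 .
\]
We have $q_u\neq0$. Otherwise $F$ would be a $\Bbbk$-multiple of $(Yz)_u^2$, contrary to Theorem~\ref{thm:irreducible} and Gauss's lemma.

Expanding the definitions gives
\[
q_u+(Kz)_u^2=F_v^2\bigl(H_{uu}\,z^THz-(Hz)_u(H^Tz)_u\bigr).
\]
If $u$ is a terminal, the right side is zero, because row $u$ or column $u$ of $H$ is zero. If $u$ is inner, differentiating $F=-F_v\,z^THz$ with respect to $m_{uu}$ shows that
\begin{equation}\label{eq:Fu}
q_u+(Kz)_u^2=-F_vF_u .
\end{equation}
The same statements hold for the second pair, and $F_u=F'_u$ for inner $u$. Hence for every neighbor $u$,
\[
\Bigl(\frac1{F_v}-\frac1{F'_v}\Bigr)q_u=\frac{(K'z)_u^2}{F'_v}-\frac{(Kz)_u^2}{F_v}.
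\]
The factor on the left is nonzero. Factoring the difference of squares over the algebraic closure of $\Bbbk$, we obtain skew-symmetric matrices $P$ and $Q$ whose span contains $K$, such that
\begin{equation}\label{eq:PQ}
q_u=(Pz)_u\,(Qz)_u\qquad\text{for every neighbor $u$ of $v$.}
\end{equation}

Let $T$ be a set of three neighbors, and set the other $z_t$ to zero. There are vectors $a,b$ such that the principal submatrices on $T$ satisfy $P_Tz=a\times z$ and $Q_Tz=b\times z$. For $u\in T$ and $\xi=z\times e_u$, equation \eqref{eq:PQ} becomes
\[
\xi^T\adj(Y_T)\,\xi=(a^T\xi)(b^T\xi).
\]
These two quadratic forms in $\xi$ agree on all three coordinate planes, so they are equal. Hence $\adj(Y_T)$ is singular, and $\det Y_T=0$.

For $T=\{u,w,t\}$, the restriction of $q_u$ to the variables $z_w,z_t$ has determinant $Y_{uu}\det Y_T=0$. So the restrictions of $(Pz)_u$ and $(Qz)_u$ to these two variables are linearly dependent. Neither form involves $z_u$, and both are nonzero. They are therefore proportional, and $(Kz)_u$ is a multiple of them. By \eqref{eq:Fu} and \eqref{eq:PQ}, for inner $u$ the form $F_u$ is a nonzero multiple of the rank one form $q_u$. This proves (a).

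For (b), note that $z_w^2$ occurs in the rank one form $F_u$. It therefore occurs in $q_u$ and in $F$, which gives
\[
Y_{uu}Y_{ww}\ne Y_{uw}^2\qquad\text{and}\qquad Y_{ww}\ne0 .
\]
In particular $z_u$ occurs in $q_w$. Suppose that $z_t$ occurs in neither $q_u$ nor $q_w$, so that $t\ne u,w$. The coefficients of $z_wz_t$ in $q_u$ and of $z_uz_t$ in $q_w$ give
\[
Y_{uu}Y_{wt}=Y_{uw}Y_{ut},\qquad Y_{ww}Y_{ut}=Y_{uw}Y_{wt}.
\]
Hence $Y_{ut}=Y_{wt}=0$. Then $0=\partial q_w/\partial z_t=2Y_{ww}(Yz)_t$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:loops}
Suppose that $F=F'$ and that there is no bottleneck. Then loops can be added to $\Gamma$, keeping $F=F'$, until no loopless inner vertex has an inner neighbor.
\end{lemma}

\begin{proof}
Adding a loop preserves primality and creates no bottleneck. Add loops as long as $F=F'$ is preserved. Let $\calU$ be the set of remaining loopless inner vertices that have an inner neighbor. Lemma~\ref{lem:square} applies to each of them. We assume $\calU\ne\emptyset$ and construct a bottleneck.

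\emph{Step 1: two transposed blocks.} Let $v\in\calU$ and let $u$ be an inner neighbor of $v$. The blocks of $(R\setminus u,C\setminus u)$ give the irreducible factorization of $F_u$. By Lemma~\ref{lem:square}(a) and Gauss's lemma, row $v$ and column $v$ lie in different blocks $(S,T)$ and $(S_2,T_2)$, and these have proportional determinants.

The two determinants have equal degrees at each vertex, and these degrees add up to at most two. So $S\cap T=S_2\cap T_2=\emptyset$ and $S\cup T=S_2\cup T_2$. Since also $S\cap S_2=T\cap T_2=\emptyset$, we get $(S_2,T_2)=(T,S)$. In particular, all vertices of $S\cup T$ are inner vertices of $(R,C)$.

The vertex $v\in S$ has a neighbor in $T$. The loop at that neighbor is an arc from the second block to the first. A loop in $S$ would be an arc from the first block to the second, which Theorem~\ref{thm:DM}(b) then forbids. Hence $S\subseteq\calU$.

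\emph{Step 2: sliding a loop.} Consider the connections of $(R,C)$ that use a loop at a neighbor of $\calU$. They exist by Theorem~\ref{thm:DM}(a). Call one \emph{optimal} if it has the largest number of $2$-cycles among them.

Suppose an optimal connection uses the loop at a neighbor $u$ of $v\in\calU$. It contains connections of the blocks $(S,T)$ and $(T,S)$ from Step 1. These are reverses of each other, since otherwise replacing the second by the reverse of the first would give more $2$-cycles. So the connection matches $S$ with $T$ by $2$-cycles. In particular, $v$ lies on a $2$-cycle $vw$. We may then \emph{slide} the loop: replace the loop at $u$ and the $2$-cycle $vw$ by the $2$-cycle $vu$ and the loop at $w$. The result is again optimal.

Fix an optimal connection $\mu$ that uses the loop at a neighbor $u_0$ of $\calU$. Consider all sequences $u_0,v_1,u_1,\dots,v_k,u_k$, with $k\ge0$, in which $v_i\in\calU$ is adjacent to $u_{i-1}$ and $v_iu_i$ is a $2$-cycle of $\mu$. Let $U$ be the set of all $v_i$ that occur, and let $W$ be the set of all $u_i$. Then $|W|=|U|+1$.

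For $u\in W$, slide the loop along a shortest sequence ending at $u$. This gives an optimal connection $\mu_u$ that uses the loop at $u$, matches $U$ with $W\setminus u$ by $2$-cycles, and agrees with $\mu$ elsewhere. If $v\in\calU$ is adjacent to $u$, then $v$ lies on a $2$-cycle of $\mu_u$. If $v$ were outside $U$, this would be a $2$-cycle of $\mu$, and the sequence could be extended through $v$. Therefore
\begin{equation}\label{eq:closed}
\text{every vertex of $\calU$ adjacent to $W$ lies in $U$.}
\end{equation}
In particular, $U$ is nonempty and every vertex of $W$ has a neighbor in $U$.

\emph{Step 3: all neighbors of $U$ lie in $W$.} Let $t$ be a neighbor of $v\in U$. Choose a neighbor $u\in W$ of $v$, and let $w$ be the partner of $v$ in $\mu_u$. Then $m_{vw}$ occurs in $F_u$. By Lemma~\ref{lem:square}(b), $m_{vt}$ occurs in $F_u$ or in $F_w$. After one more slide if necessary, exchanging the names $u$ and $w$, we may assume that it occurs in $F_u$. We still have an optimal connection that uses the loop at $u$ and matches $U$ with $W\setminus u$.

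Let $(S,T)$ be the block of row $v$ in $(R\setminus u,C\setminus u)$. Then $t\in T$. By Step 2, our connection matches $S$ with $T$, so it matches $S\cap U$ with $T\cap W$. These sets are nonempty and have the same size. By \eqref{eq:closed}, every neighbor of $T\cap W$ in $S$ lies in $S\cap U$. Since $(T,S)$ is prime, this forces $T\cap W=T$. Hence $t\in W$.

Thus $U$ is a bottleneck, a contradiction.
\end{proof}

\subsection{Flows}

\begin{lemma}\label{lem:flow}
Suppose that $F=F'$ and that no loopless inner vertex has an inner neighbor. Then no kept terminal is linked to a switched terminal in $(R,C)$.
\end{lemma}

\begin{proof}
Let $E$ be the set of non-loop edges whose variables occur in $F$. These are the non-loop edges that carry arcs, for either pair. Call an edge of $E$ \emph{inner} if both ends are inner, and \emph{terminal} otherwise. A terminal edge carries exactly one arc of each pair. By Lemma~\ref{lem:mixed}, no edge of $E$ joins a kept terminal to a switched one.

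A \emph{flow} for $(R,C)$ is a real skew-symmetric function $g$ on the oriented edges of $E$ that is positive only on arcs and satisfies the following conditions. One unit leaves each source and one unit enters each sink. At each inner vertex, the amounts entering and leaving are equal. This common amount is at most one, and it is exactly one if the vertex is loopless.

Every connection gives a flow, in which its $2$-cycles cancel. Convex combinations of flows are flows. Call a flow \emph{strict} if it is nonzero on every terminal edge and less than one unit passes through each inner vertex that has a loop. Call it \emph{acyclic} if it has no directed cycle of inner edges. The average of all connections is strict, by Theorem~\ref{thm:DM}(a). Cancelling its directed cycles of inner edges gives a strict acyclic flow.

\emph{Step 1: signs for one acyclic flow.} Let $g$ be an acyclic flow. Put the positive part of $g$ on the arcs, and put the unused capacity of each inner vertex on its loop. This is a doubly stochastic matrix. By Birkhoff's theorem, it is a convex combination of connections.

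In each of these connections, reverse the paths between switched terminals. By Lemma~\ref{lem:mixed}, we obtain connections of $(R',C')$. Their convex combination gives a flow $g'$ for $(R',C')$ with $|g'|\le|g|$ on every edge. Moreover, $g'=g$ on edges at kept terminals and $g'=-g$ on edges at switched terminals.

Apply the same construction to $g'$. It gives a flow $g''$ for $(R,C)$ with $|g''|\le|g'|\le|g|$, and $g''=g$ on terminal edges. So $g-g''$ is a circulation on inner edges, directed like $g$ wherever it is nonzero. Since $g$ is acyclic, $g''=g$. Hence $|g'|=|g|$.

Call $s\in\{\pm1\}^E$ a \emph{signing} if it is $+1$ on edges at kept terminals and $-1$ on edges at switched terminals. We have shown that every acyclic flow $g$ has a signing $s$ such that the edgewise product $sg$ is conserved at all inner vertices.

\emph{Step 2: a flow of maximal support.} Let $\Gamma^*$ be the graph with edge set $E$ in which each loopless inner vertex is split in two. One copy receives its edges to sources and the other its edges to sinks. The difference of two flows is a circulation in $\Gamma^*$. Conversely, adding a sufficiently small circulation in $\Gamma^*$ to a strict flow gives a strict flow.

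Choose a strict acyclic flow $g$ with maximal support $E_1$, and let $E_0=E\setminus E_1$. All edges of $E_0$ are inner. We claim that every cycle of $\Gamma^*$ is contained in $E_0$ or in $E_1$.

Suppose a cycle meets both sets. Contract each connected component of the spanning subgraph of $\Gamma^*$ with edge set $E_1$. The $E_0$-edges of our cycle then form a union of cycles of the contracted multigraph. Let $Z$ be one of them. It is not a cycle of $\Gamma^*$, because it is a proper subset of one. So $Z$ enters and leaves some component at different vertices $a$ and $b$.

Each orientation of $Z$ extends, using edges of $E_1$, to a circulation in $\Gamma^*$. Add a small positive multiple of it to $g$. Any directed cycle of inner edges in the new flow must use an edge of $Z$, and hence all of $Z$. For one orientation this requires a directed path of inner edges of $g$ from $a$ to $b$. For the other it requires one from $b$ to $a$. Since $g$ is acyclic, these paths cannot both exist. So one orientation gives a strict acyclic flow with larger support. This contradiction proves the claim.

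\emph{Step 3: one signing for all flows.} Let $L$ be the space of circulations of $\Gamma^*$ supported on $E_1$. For small $h\in L$, the flow $g+h$ is acyclic, so it has a signing as in Step 1. For a fixed signing $s$, conservation of $s(g+h)$ at the inner vertices is an affine condition on $h$. Finitely many proper affine subspaces cannot cover a neighborhood of zero in $L$. So one signing $s$ works for all $h\in L$. We may take $s=+1$ on $E_0$.

By Step 2, every circulation of $\Gamma^*$ is the sum of an element of $L$ and a circulation supported on $E_0$. Hence $s\tilde g$ is conserved at the inner vertices for every flow $\tilde g$. Taking $\tilde g$ to be the flow of a connection shows that the two edges of any turn have the same sign. Thus $s$ is constant along every linking sequence, and the lemma follows.
\end{proof}

\subsection{Proof of the criterion}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
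By Lemma~\ref{lem:mixed}, proportionality means $F=\pm F'$. By Lemma~\ref{lem:contract}, we may assume that there is no bottleneck.

The edges of a mixed path link its two ends. So if no kept terminal is linked to a switched one in either pair, Lemma~\ref{lem:mixed} gives $F=\pm F'$.

Conversely, suppose that $F=F'$. Add loops as in Lemma~\ref{lem:loops}, and apply Lemma~\ref{lem:flow} to each of the two pairs. Every turn in the original graph remains a turn after loops are added. So no kept terminal is linked to a switched one in the original graph.

It remains to bound the running time. A turn is detected by prescribing its two arcs, in either direction, and testing for a perfect matching. Linking is then a connectivity question. To find a bottleneck, take the bipartite graph between the loopless inner vertices with no terminal neighbor and their neighbors. By primality, each nonempty set of the former has more neighbors than elements. So $v$ lies in a bottleneck exactly when Hall's condition fails after $v$ is replaced by three copies. A matching algorithm detects this and returns a violating set, which gives a bottleneck. Each contraction reduces the number of vertices, so the whole test takes polynomial time.
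\end{proof}

In Example~\ref{ex:twist}, the terminals $\hat1,\hat2$ are kept and $\hat3,\hat4$ are switched. There is no bottleneck. The only turns are $\{\hat15,5\hat2\}$ and $\{\hat35,5\hat4\}$, so the criterion holds.

\section{Binomials and quadrics in the vanishing ideal}\label{sec:ideal}

\subsection{Main theorem and algorithm}

Call two nontrivial prime pairs of $\Gamma_G$ \emph{equivalent} if they have the same inner vertices and terminals and satisfy the graphical condition of Theorem~\ref{thm:equal}. By that theorem, this is an equivalence relation. For a nonzero minor $|\Sigma_{\alpha,\beta}|$, let $\nu(\alpha,\beta)$ be the integer vector, indexed by the equivalence classes, with entries
\[
\nu_\tau(\alpha,\beta)=\#\{\text{blocks of $(\oV\setminus\beta,\oV\setminus\alpha)$ in $\tau$}\}-\#\{\text{blocks of $(\oV,\oV)$ in $\tau$}\}.
\]

\begin{theorem}\label{thm:main}
Let $G$ be a mixed graph on $n$ vertices. Let $|\Sigma_{\alpha_1,\beta_1}|,\dots,|\Sigma_{\alpha_k,\beta_k}|$ be minors that do not lie in $\calI(G)$, and let $a\in\ZZ^k$. Then
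\[
\prod_{i=1}^k|\Sigma_{\alpha_i,\beta_i}|^{a_i}\ \text{ is constant on the model}
\quad\Longleftrightarrow\quad
\sum_{i=1}^ka_i\,\nu(\alpha_i,\beta_i)=0 .
\]
The constant is then $1$ or $-1$. A basis of the lattice of all such $a$, with the corresponding signs, can be computed deterministically in time polynomial in $n$ and $k$.
\end{theorem}

\begin{proof}
Choose a pair in each class $\tau$, and let $f_\tau$ be its polynomial. By Theorems~\ref{thm:block} and~\ref{thm:equal}, the $f_\tau$ are irreducible and pairwise nonproportional, and every pair in $\tau$ has polynomial $\pm f_\tau$. Proposition~\ref{prop:jacobi} and equation \eqref{eq:product} give
\begin{equation}\label{eq:unique}
|\Sigma_{\alpha,\beta}|=\pm\prod_\tau f_\tau^{\,\nu_\tau(\alpha,\beta)} .
\end{equation}
The first two assertions follow by unique factorization.

Algorithm~\ref{alg:main} computes the lattice. It compares at most $2n(k+1)$ blocks, and a basis of the integer kernel of a matrix can be found in polynomial time \cite[Chapter 5]{Schrijver}. The signs in \eqref{eq:unique} are explicit: they come from Jacobi's identity, from the reordering in \eqref{eq:product}, and from the orders constructed in Lemma~\ref{lem:mixed}.
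\end{proof}

A product of minors vanishes on the model exactly when one of its factors does. So Theorems~\ref{thm:block} and~\ref{thm:main} together decide every constraint of the form \eqref{eq:binomial}.

\begin{algorithm}[ht]
\caption{Multiplicative relations among minors}\label{alg:main}
\begin{algorithmic}[1]
\Require A mixed graph $G$ and index sets $(\alpha_i,\beta_i)$, $1\le i\le k$, of minors not in $\calI(G)$
\Ensure A basis of the lattice of multiplicative relations among these minors
\State Build $\Gamma_G$
\State List the nontrivial blocks of $(\oV,\oV)$ and of each $(\oV\setminus\beta_i,\oV\setminus\alpha_i)$
\ForAll{choices of two listed blocks with the same inner vertices and terminals}
  \State In a copy of the graph on their vertices, contract bottlenecks until none is left
  \State Compute the turns of both contracted pairs
  \If{neither pair links a kept terminal to a switched terminal}
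    \State Put the two blocks in the same class
  \EndIf
\EndFor
\State \Return a basis of the integer kernel of the matrix with columns $\nu(\alpha_i,\beta_i)$
\end{algorithmic}
\end{algorithm}

\begin{remark}
Up to sign, the parameters $\lambda_{ij}$ and $\omega_{ij}$ are minors of $M_G$, and the total effects $((I-\Lambda)^{-1})_{ij}$ are minors of $M_G^{-1}$. The same proof therefore applies when they are added to the list. This gives a complete graphical test for any proposed formula that identifies a parameter or a total effect as a product of integer powers of minors of $\Sigma$.
\end{remark}

\begin{example}
For the Verma graph, put $p=\lambda_{13}+\lambda_{12}\lambda_{23}$. The factorizations are
\begin{align*}
\sigma_{13}&=\omega_{11}\,p, & |\Sigma_{123,123}|&=\omega_{11}\omega_{22}\omega_{33},\\
\sigma_{14}&=\omega_{11}\lambda_{34}\,p, & |\Sigma_{123,124}|&=\omega_{11}\omega_{22}\omega_{33}\lambda_{34}.
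\end{align*}
The lattice of relations among these four minors is generated by \eqref{eq:verma}.
\end{example}

\begin{example}\label{ex:sextic}
For the cyclic graph of Example~\ref{ex:cyclic}, we have
\begin{align*}
\sigma_{13}&=\omega_{11}\,p/\delta, & \sigma_{11}&=\omega_{11},\\
\sigma_{14}&=\omega_{11}\lambda_{34}\,p/\delta, & |\Sigma_{13,34}|&=\omega_{11}\omega_{44}\lambda_{23}\lambda_{42}\,p/\delta^2,\\
|\Sigma_{134,123}|&=-\omega_{11}\omega_{33}\omega_{44}\lambda_{42}/\delta^2, & |\Sigma_{14,34}|&=\omega_{11}\omega_{44}\,p/\delta^2,\\
|\Sigma_{134,124}|&=\omega_{11}\omega_{22}\omega_{44}\lambda_{23}/\delta^2, & |\Sigma_{124,123}|&=\omega_{11}\omega_{22}\omega_{33}\lambda_{34}/\delta^2 .
\end{align*}
Each irreducible factor has the same total exponent in the two columns. Hence
\[
\sigma_{13}\,\sigma_{14}\,|\Sigma_{134,123}|\,|\Sigma_{134,124}|
+\sigma_{11}\,|\Sigma_{13,34}|\,|\Sigma_{14,34}|\,|\Sigma_{124,123}|\ \in\ \calI(G).
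\]
This polynomial is nonzero, since $\sigma_{11}$ divides only one of its two products. The model is a hypersurface, and its equation is the sextic computed in \cite{Drton09} and \cite[Section 5]{AGHT}. That sextic is therefore a factor of this binomial constraint of degree eight.
\end{example}

\subsection{Toric vanishing ideals}

A mixed graph is \emph{simple} if any two vertices are joined by at most one edge. Its model then has dimension $|V|+|D|+|B|$ \cite{ADDOW,AGHT}.

\begin{corollary}\label{cor:toric}
Let $G$ be a simple mixed graph, and let $A$ be the matrix whose columns are the vectors $\nu(\{i\},\{j\})$ for $i\le j$ with $\sigma_{ij}\notin\calI(G)$. Then $\calI(G)$ is toric, that is, generated by monomials and binomials in the $\sigma_{ij}$, if and only if $A$ has rank $|V|+|D|+|B|$. This can be decided in deterministic polynomial time.
\end{corollary}

\begin{proof}
Define a monomial map by sending $\sigma_{ij}$ to zero if $\sigma_{ij}\in\calI(G)$, and otherwise to the right side of \eqref{eq:unique} with the $f_\tau$ replaced by indeterminates. Its kernel $J$ is a prime ideal generated by variables and binomials, and its variety has dimension equal to the rank of $A$ \cite[Chapter 4]{Sturmfels}. We have $J\subseteq\calI(G)$. By unique factorization, $J$ contains every monomial and binomial of $\calI(G)$. So $\calI(G)$ is toric exactly when it equals $J$. Both ideals are prime, so this happens exactly when their dimensions agree.
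\end{proof}

\subsection{Quadrics}

We finish by showing that in degree two, trek separation accounts for every constraint, whatever its number of terms.

\begin{theorem}\label{thm:quadrics}
For every mixed graph $G$, the homogeneous quadrics in $\calI(G)$ are spanned by the $2\times2$ minors that lie in $\calI(G)$ and the products $\sigma_{ij}\sigma_{kl}$ with $\sigma_{ij}\in\calI(G)$.
\end{theorem}

\begin{proof}
The model is invariant under rescaling the random variables. So $\calI(G)$ is homogeneous for the grading $\deg\sigma_{ij}=e_i+e_j$. A graded piece of degree two has at most three monomials, and the difference of any two of them is a $2\times2$ minor.

Suppose the theorem fails, and let $f$ be a counterexample in one graded piece with the fewest terms. No monomial of $f$ lies in $\calI(G)$, and neither does the difference of two of them. If $f$ had two terms, the ratio of its monomials would be $\pm1$ on the model by Theorem~\ref{thm:main}. All covariances are nonnegative when the $\lambda_{ij}$ are small and all parameters are positive. So the ratio would be $1$, which we have excluded. After renumbering,
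\[
f=a\,\sigma_{12}\sigma_{34}+b\,\sigma_{13}\sigma_{24}+c\,\sigma_{14}\sigma_{23},\qquad abc\ne0,
\]
and none of these six covariances lies in $\calI(G)$.

If $a+b+c=0$, then $f$ is a combination, with coefficients $b$ and $c$, of two minors outside $\calI(G)$. Theorem~\ref{thm:main} gives $|b|=|c|$, and in the same way $|a|=|b|$. Three nonzero real numbers of equal absolute value cannot add up to zero. Thus $a+b+c\ne0$.

We may assume that $1,2,3,4$ have no children. Indeed, we can give each of them a new child and use the four children instead, which multiplies $f$ by the four new coefficients. For a vertex $x$, let $h_x$ be the vector with entries $h_{xi}=((I-\Lambda)^{-1})_{xi}$ for $i\le4$. Its support $\de(x)$ is the set of those $i\le4$ that are reachable from $x$ by a directed path, possibly of length zero. The covariance matrix of the four vertices is
\[
\sum_x\omega_{xx}\,h_xh_x^T+\sum_{x\leftrightarrow y}\omega_{xy}\,(h_xh_y^T+h_yh_x^T).
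\]
Differentiating the identity $f=0$ twice, and once, with respect to $\omega_{xx}$ gives, for $h=h_x$,
\begin{gather*}
(a+b+c)\,h_1h_2h_3h_4=0,\\
a(\sigma_{12}h_3h_4+\sigma_{34}h_1h_2)+b(\sigma_{13}h_2h_4+\sigma_{24}h_1h_3)+c(\sigma_{14}h_2h_3+\sigma_{23}h_1h_4)=0 .
\end{gather*}
The first equation excludes $|\de(x)|=4$, and the second excludes $|\de(x)|=2$. If $|\de(x)|\le1$ for all $x$, then the six covariances are nonzero linear forms in disjoint sets of the variables $\omega$. They are then algebraically independent, which is impossible. So we may assume that $Z=\{z:\de(z)=\{1,2,3\}\}$ is nonempty. For $z\in Z$, the second equation reads
\begin{equation}\label{eq:three}
c\,\frac{\sigma_{14}}{h_{z1}}+b\,\frac{\sigma_{24}}{h_{z2}}+a\,\frac{\sigma_{34}}{h_{z3}}=0 .
\end{equation}

For an edge $z\leftrightarrow x$ with $z\in Z$, the coefficient of $\omega_{zx}$ in \eqref{eq:three} is $(a+b+c)h_{x4}$. Hence $h_{x4}=0$. It follows that $\sigma_{14},\sigma_{24},\sigma_{34}$ involve only vectors $h_x$ with $x\notin Z$. The set $Z$ contains all its ancestors, so these vectors do not depend on the coefficients of edges leaving $Z$.

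Each edge leaving $Z$ ends at a vertex $y$ with $|\de(y)|\le1$, and $1,2,3\notin Z$. Multiply by $t$ the coefficients of all edges from $Z$ to vertices $y$ with $\de(y)=\{1\}$. This multiplies $h_{z1}$ by $t$ and leaves every other quantity in \eqref{eq:three} unchanged. Therefore $c\,\sigma_{14}=0$ on the model, a contradiction.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AGHT} B.~Adhikari, E.~Gross, M.~H\"ark\"onen, and E.~Tsigaridas. One-connection rule for structural equation models. arXiv:2210.00239, 2022.

\bibitem{ADDOW} C.~Am\'endola, P.~Dettling, M.~Drton, F.~Onori, and J.~Wu. Structure learning for cyclic linear causal models. In \emph{Uncertainty in Artificial Intelligence}, 2020. arXiv:2006.05978.

\bibitem{BR} R.~A. Brualdi and H.~J. Ryser. \emph{Combinatorial Matrix Theory}. Cambridge University Press, 1991.

\bibitem{CGGR} A.~Chatterjee, S.~Ghosh, R.~Gurjar, and R.~Raj. Characterizing and testing principal minor equivalence of matrices. In \emph{ACM Symposium on Theory of Computing}, 2025.

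\bibitem{DST} J.~Draisma, S.~Sullivant, and K.~Talaska. Positivity for Gaussian graphical models. \emph{Adv. in Appl. Math.}, 50, 2013.

\bibitem{Drton09} M.~Drton. Likelihood ratio tests and singularities. \emph{Ann. Statist.}, 37, 2009.

\bibitem{Drton18} M.~Drton. Algebraic problems in structural equation modeling. In \emph{The 50th Anniversary of Gr\"obner Bases}. Mathematical Society of Japan, 2018.

\bibitem{DHHM} M.~Drton, L.~Henckel, B.~Hollering, and P.~Misra. Faithlessness in Gaussian graphical models. arXiv preprint, 2024.

\bibitem{DRW} M.~Drton, E.~Robeva, and L.~Weihs. Nested covariance determinants and restricted trek separation in Gaussian graphical models. \emph{Bernoulli}, 26, 2020.

\bibitem{DM} A.~L. Dulmage and N.~S. Mendelsohn. Coverings of bipartite graphs. \emph{Canad. J. Math.}, 10, 1958.

\bibitem{Loewy} R.~Loewy. Principal minors and diagonal similarity of matrices. \emph{Linear Algebra Appl.}, 78, 1986.

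\bibitem{MS} P.~Misra and S.~Sullivant. Directed Gaussian graphical models with toric vanishing ideals. \emph{Adv. in Appl. Math.}, 138, 2022. arXiv:2105.13357.

\bibitem{Schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{SGS} P.~Spirtes, C.~Glymour, and R.~Scheines. \emph{Causation, Prediction, and Search}. MIT Press, second edition, 2000.

\bibitem{Sturmfels} B.~Sturmfels. \emph{Gr\"obner Bases and Convex Polytopes}. American Mathematical Society, 1996.

\bibitem{STD} S.~Sullivant, K.~Talaska, and J.~Draisma. Trek separation for Gaussian graphical models. \emph{Ann. Statist.}, 38, 2010.

\bibitem{vO} T.~van Ommen. Efficiently deciding algebraic equivalence of bow-free acyclic path diagrams. In \emph{Uncertainty in Artificial Intelligence}, 2024. arXiv:2406.09049.

\bibitem{vOD} T.~van Ommen and M.~Drton. Graphical representations for algebraic constraints of linear structural equations models. In \emph{Probabilistic Graphical Models}, 2022.

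\end{thebibliography}

\end{document}
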